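# Short proofs of the learnability of linear and semilinear sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takada (1992) showed that (1) linear sets are learnable from positive examples and semilinear sets are not; (2) semilinear sets are learnable via subset and superset queries without counterexamples; (3) such queries give polynomial-time learning of semilinear sets with boundedly many periods per component in fixed dimension, and of linear sets in variable dimension. We give short self-contained proofs of these results. The proofs yield more: in fixed dimension no bound on the number of periods is needed, and linear sets can be learned by queries that are themselves linear sets.

## 1. Introduction

The behavior of a concurrent system is often studied by counting its events and ignoring their order. For several classes of matrix grammars, commutative grammars and Petri nets, the vectors of counts form a semilinear set. Inferring such a system from its behavior therefore leads to the problem of learning a semilinear set.

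With numbers written in unary, Abe [1] proved polynomial PAC-learnability in dimensions 1 and 2, and Kopczyński and To [9, 11] extended this to every fixed dimension. Exact learning was treated by Takada [10]. Recent work on exact learning, such as that of González, Hermo and Lin [7], concerns special families in binary notation and refers to [10] for the unary case. We know of no later proof of Takada's query-learning results.

Takada's learner searches for points of the target. It extracts successive layers of minimal elements and assembles linear sets from them. Its analysis uses characteristic sets, canonical representations and representative sets, which are developed from the effective Boolean closure of semilinear sets. We avoid the search for layers, and with it all of these tools.

Let $m$ denote the minimum size of a representation of the target. We prove the following.

- Linear subsets of $\mathbb N^k$ are learnable from positive examples, while nonempty semilinear subsets are not (Theorems 4.1 and 4.3). This covers Theorems 4.4 and 4.7 and Corollary 4.8 of [10].
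- Every semilinear subset of $\mathbb N^k$ can be identified via restricted subset and superset queries having at most $k$ periods per component, in time polynomial in $m$ for fixed $k$ (Theorem 5.1). This gives the learnability asserted in Proposition 6.5 and Theorem 6.7 of [10], by a different procedure. The time bound there is exponential unless the number of periods is bounded.
- Every linear subset of $\mathbb N^k$ can be identified via $O(k+m^2)$ restricted superset queries on linear sets, in time polynomial in $k$ and $m$ (Theorem 5.3). This strengthens Theorem 6.8 of [10], which also queries unions of linear sets.

Several ingredients are borrowed, although all are proved here. Lemma 3.1 is a version of the normal form of Kopczyński and To [9], [11, Theorem 3.1]. The proof in [11] uses Carathéodory's theorem and bounds from integer programming. We use instead the pigeonhole exchange of Eisenbrand and Shmonin [5], in the lexicographic form found in Klein [8, Lemma 1]. Section 4 uses Gold's diagonal argument [6] and conservative learning in the sense of Angluin [2]. Testing all candidate components, as in Section 5.1, is a standard device for learning DNF formulas with short terms (cf. [3]). The rule for removing a generator in Lemma 5.2 appears in Cisto, Delgado and García-Sánchez [4, Proposition 5], who use it to descend from $\mathbb N^k$ to a submonoid with finite complement. What we add to that descent is pruning by queries, together with a measure showing that it reaches any linear target in at most $m$ steps.

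Section 2 fixes notation, and Section 3 reduces the number of periods. Section 4 treats positive examples, and Section 5 treats queries.

## 2. Preliminaries

Let $\mathbb N$ be the set of nonnegative integers, let $k\ge1$, and let $E=\{e_1,\dots,e_k\}$ be the set of unit vectors of $\mathbb N^k$. The order $\le$ on vectors is coordinatewise. We write $\|x\|$ for the sum of the coordinates of $x$. For a finite $P\subseteq\mathbb N^k$, put $\|P\|=\sum_{p\in P}\|p\|$, and let $\langle P\rangle$ be the set of finite sums of elements of $P$. Repetitions and the empty sum are allowed.

The *linear set* with *constant* $c$ and *periods* $P$ is
$$L(c;P)=c+\langle P\rangle .$$
Its least element is $c$. The *size* of this representation is $\|c\|+\|P\|$. A *semilinear set* is a finite, possibly empty, union of linear sets, called its *components*. The size of such a representation is the sum of the sizes of the components. These are the sizes used in [10]. As there, when the family being learned is that of linear sets, a representation has one component.

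We take $m=1$ if the minimum size is $0$.

## 3. Representations with few periods

**Lemma 3.1.** *If a semilinear set $S\subseteq\mathbb N^k$ has a representation of size at most $m$, where $m\ge1$, then $S$ is a union of linear sets, each with at most $k$ periods and of size at most $m^{k+1}$.*

**Proof.** Let $x\in S$ lie in the component $L(c;\{p_1,\dots,p_r\})$. Write $x=c+\sum_i n_ip_i$ with $n\in\mathbb N^r$ lexicographically least, and put $B=m^k$.

Suppose that $k+1$ of the $n_i$ are at least $B$. Then at least $(B+1)^{k+1}$ vectors $a\in\{0,\dots,B\}^r$ satisfy $a\le n$. The sums $\sum_i a_ip_i$ have coordinates at most $Bm$, so the number of distinct sums is at most
$$(Bm+1)^k\le m^k(B+1)^k<(B+1)^{k+1}.$$
Hence two of these vectors, $a$ and $b$, give the same sum, with $a$ lexicographically smaller than $b$. Then $n-b+a\in\mathbb N^r$ also represents $x$ and is lexicographically smaller than $n$, a contradiction.

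Thus $Q=\{p_i\mid n_i\ge B\}$ has at most $k$ elements. With $c'=c+\sum_{n_i<B}n_ip_i$, we have $x\in L(c';Q)\subseteq S$ and $\|c'\|+\|Q\|\le Bm$. $\square$

## 4. Learnability from positive examples

A *positive presentation* of a nonempty set $R$ is an infinite sequence whose set of terms is $R$. A procedure *identifies $R$ from positive examples* if, on every such sequence, its current conjecture is eventually one fixed representation of $R$. A family is *learnable* if one procedure identifies all its members.

**Theorem 4.1.** *The family of linear subsets of $\mathbb N^k$ is learnable from positive examples.*

**Proof.** On the first example, and whenever an example lies outside the current conjecture, conjecture $L(b;\{x-b\mid x\in X\})$. Here $X$ is the set of examples seen and $b$ is its coordinatewise minimum. The membership test is a finite search, and the current conjecture always contains $X$.

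Let the target be $L(c;P)$, so that $b\ge c$ always. Once $c$ has appeared, the conjecture contains $c$, and so its constant is $c$. Its periods then lie in $\langle P\rangle$, so it is contained in the target. Once all of $c+P$ has also appeared, the conjecture contains the target as well. It never changes again. $\square$

**Lemma 4.2** (cf. Gold [6]). *Let $R_1\subseteq R_2\subseteq\cdots$ be nonempty subsets of $\mathbb N^k$, each different from their union $R$. No procedure identifies $R$ and all the $R_j$ from positive examples.*

**Proof.** Suppose that a procedure identifies every $R_j$. We present examples in stages. At stage $j$, present all $x\in R_j$ with $\|x\|\le j$. Then follow a positive presentation of $R_j$, for at least one step, until the conjecture represents $R_j$. The stage ends, since otherwise the procedure would fail on a positive presentation of $R_j$. The stages together form a positive presentation of $R$ on which the conjecture is wrong infinitely often. $\square$

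A set is *$n$-linear* if it is a union of $n$ linear sets and of no fewer.

**Theorem 4.3.** *The family of nonempty semilinear subsets of $\mathbb N^k$ is not learnable from positive examples. For $k,n\ge2$, neither is the family of $n$-linear subsets.*

**Proof.** For the first assertion, apply Lemma 4.2 to $R_j=\{0,\dots,j\}^k$.

For the second, we may take $k=2$ and pad with zeros. Put $a_i=(i,n-1-i)$ for $0\le i<n$, and
$$R_j=L(a_0;\{e_2\})\cup L(a_1;\{(0,1),(1,1),\dots,(j,1)\})\cup\{a_2,\dots,a_{n-1}\}.$$
These sets increase to $R=L(a_0;E)\cup\{a_1,\dots,a_{n-1}\}$, and $(j+2,n-1)\in R\setminus R_j$. In $R$ and in each $R_j$, the $n$ points $a_i$ are minimal, so each must be the constant of a component. Hence all these sets are $n$-linear, and Lemma 4.2 applies. $\square$

## 5. Learning via queries

Let $S$ be the target, whose dimension $k$ is known to the learner. For a representation $H$, a *restricted subset query* asks whether $H\subseteq S$, and a *restricted superset query* asks whether $S\subseteq H$ [3]. The teacher replies only *yes* or *no*. The learner *identifies* $S$ if it outputs a representation of $S$ and halts. Its running time includes writing the queries in unary.

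### 5.1. Semilinear sets

The procedure *FILL* (Fig. 1) exhausts the target from inside.

> **Procedure** *FILL*
> **Output:** A representation of the semilinear target $S$.
> **Query:** Restricted subset and superset queries.
>
> For $s=1,2,\dots$:
> 1. For each $L(c;Q)$ of size at most $s$ with $|Q|\le k$, ask whether $L(c;Q)\subseteq S$. Let $H$ be the union of those answered *yes*.
> 2. Ask whether $S\subseteq H$. If so, output $H$ and halt.

Fig. 1. The procedure *FILL*.

**Theorem 5.1.** *FILL identifies every semilinear subset of $\mathbb N^k$. Its queries and its output have at most $k$ periods per component. For fixed $k$, its running time is polynomial in $m$.*

**Proof.** We always have $H\subseteq S$, so any output is correct. By Lemma 3.1, the procedure halts at the latest when $s=m^{k+1}$. Each candidate in round $s$ is specified by $k+1$ vectors in $\{0,\dots,s\}^k$, so there are at most $(s+1)^{k(k+1)}$ candidates. For fixed $k$, the round therefore takes time polynomial in $s$. $\square$

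Theorem 6.7 of [10] concerns targets with at most $t$ periods per component and allows queries with $\max(k,t)$ periods per component. Theorem 5.1 covers it for every $t$, without knowledge of $t$.

If $m$ is measured only over representations with at most $t$ periods per component, even Lemma 3.1 is unnecessary for that result. Replace $|Q|\le k$ by $|Q|\le t$ in *FILL*. The procedure then halts by round $m$, with at most $(m+1)^{k(t+1)}$ candidates per round.

### 5.2. Linear sets

In variable dimension there are too many candidates to list, so we approach the target from outside. Let the target be $L=L(c;P)$, with $\|c\|+\|P\|\le m$.

The coordinate $c_i$ is the largest $j$ such that $L\subseteq L(je_i;E)$. Trying $j=1,2,\dots$ for each $i$ finds $c$ with at most $m+k$ superset queries.

Call a finite set $G\subseteq\mathbb N^k\setminus\{0\}$ a *cover* if $P\subseteq\langle G\rangle$. This is equivalent to $L\subseteq L(c;G)$, so it is tested by one superset query. The set $E$ is a cover. To *prune* a cover, go through its elements once and delete each one whose deletion leaves a cover. This costs one query per element. The result is minimal under inclusion, because no subset of a non-cover is a cover.

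For $g\in G$, put
$$G^g=(G\setminus\{g\})\cup(g+G)\cup\{3g\}.$$

**Lemma 5.2** (cf. [4]). $\langle G\rangle\setminus\{g\}\subseteq\langle G^g\rangle$.

**Proof.** Let $x\ne g$ be a sum of elements of $G$ in which $g$ occurs $n$ times. If $n\ne1$, group these occurrences into copies of $2g$ and $3g$. If $n=1$, there is another summand $h$, and we group the two as $g+h$. $\square$

> **Procedure** *SHRINK*
> **Output:** A representation of the linear target $L$.
> **Query:** Restricted superset queries on linear sets.
>
> 1. Find $c$, and let $G$ be the result of pruning $E$.
> 2. While $G^g$ is a cover for some $g\in G$, replace $G$ by the result of pruning $G^g$.
> 3. Output $L(c;G)$ and halt.

Fig. 2. The procedure *SHRINK*.

For example, on the target $L(0;\{3,5\})\subseteq\mathbb N$, the successive values of $G$ in *SHRINK* (Fig. 2) are $\{1\}$, $\{2,3\}$ and $\{3,5\}$.

**Theorem 5.3.** *SHRINK identifies every linear subset of $\mathbb N^k$ via $O(k+m^2)$ restricted superset queries on linear sets. Its running time is polynomial in $k$ and $m$.*

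**Proof.** Suppose that the loop ends. For each $g\in G$, some element of $P\subseteq\langle G\rangle$ lies outside $\langle G^g\rangle$. By Lemma 5.2, that element is $g$. Hence $G\subseteq P\subseteq\langle G\rangle$, and the output is correct.

A *decomposition* over a cover $G$ writes each $p\in P$ as a sum of elements of $G$. Its *length* is the total number of summands. The summands are nonzero and their norms add up to $\|P\|$, so the greatest length $\ell(G)$ satisfies $0\le\ell(G)\le m$.

Suppose that the loop replaces $G$ by $G'\subseteq G^g$, and take a longest decomposition over $G'$. Since $G$ is minimal, $G\setminus\{g\}$ is not a cover, so some summand lies outside $G\setminus\{g\}$. Every such summand is $3g$ or $g+h$ with $h\in G$. Splitting all of them gives a strictly longer decomposition over $G$. Thus $\ell(G')<\ell(G)$, and there are at most $m$ replacements.

A decomposition over a minimal cover $G$ uses every element of $G$, so $|G|\le\|G\|\le m$. Consequently $G^g$ has at most $2m$ elements, each of norm at most $3m$. Each test of the loop condition takes at most $m$ queries, and each pruning in the loop takes at most $2m$. Step 1 takes at most $m+2k$. Altogether there are $O(k+m^2)$ queries, and each is written in time polynomial in $k$ and $m$. $\square$

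## 6. Concluding remarks

Each query result rests on a single estimate. For semilinear sets, a pigeonhole count bounds the components that must be tried. For linear sets, every step shortens the longest decomposition of the periods. Neither learner computes a difference of semilinear sets or searches for its minimal elements.

We have dealt with the learnability theorems of [10]. Its separate results on minimum-size consistent representations and on lower bounds for other combinations of queries are not treated here. The exponent of $m$ in Theorem 5.1 is $O(k^3)$, and we have not tried to reduce it. Both time bounds depend on unary size. It would be interesting to know whether *SHRINK* can be accelerated to run in time polynomial in the binary size.
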